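\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\orth}{orth}

\begin{document}

\title{Deep Holomorphic Networks Are Learnable\\ with a Depth-Independent Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning deep networks usually require generic weights, extra supervision or queries. We show that none of these is needed in the complex analytic setting that Zweig and Bruna used for the symmetric single index model. The inputs may be complex Gaussians, or power sums of the eigenvalues of a random unitary matrix. We prove that layerwise gradient descent learns \emph{every} polynomial network with $m$ units, fixed depth and bounded spectral norms, from noisy samples, in time $O((m/\epsilon)^C)$. The exponent $C$ is an absolute constant, whereas linearization has an exponent that grows exponentially with depth. The class includes DeepSets, residual networks and linear attention.

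For shallow networks with entire links of moderate growth, the same method runs in fully polynomial time, with sample size linear in the dimension, for any width and any hidden directions. Both results follow from one oracle inequality. Over the reals, the analogous statements fail for statistical query algorithms.
\end{abstract}

\section{Introduction}

A deep network describes a function of high degree with few parameters. With $L$ quadratic layers on $d$ inputs, it computes a polynomial of degree $2^L$, which linear regression can learn in time $d^{O(2^L)}$~\cite{livni}. A basic question about feature learning is whether a learner can use the compositional structure to remove the depth from this exponent. Positive answers have needed help from the teacher, such as lower layers that dominate the output~\cite{allenzhu}, labels for intermediate concepts~\cite{daniely}, or query access together with conditions on the weights~\cite{garg,tang}.

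Much of the precise theory concerns a single neuron. There, the cost of gradient descent is set by the information exponent, the lowest degree present in the link function~\cite{benarous}. Zweig and Bruna~\cite{zb} carried this analysis over to a three-layer DeepSets model. They used complex inputs and analytic links, for which monomials take the place of Hermite polynomials, and proved that population gradient flow recovers one planted direction. They named deeper architectures, including transformers, as the main direction left open.

In~\cite{zb} the complex structure serves to simplify the loss. We show that it also changes what can be learned. For holomorphic $F$,
\begin{equation}\label{eq:pointwise}
\partial^\alpha\bar\partial^\beta|F|^2=\partial^\alpha F\;\overline{\partial^\beta F}.
\end{equation}
After integration by parts, the squared modulus of the label therefore reveals the Gram matrix of the derivatives of $F$, at every order. This matrix identifies the useful features of degree $t$ even if $F$ is uncorrelated with all polynomials of degree $t$.

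In this work we turn that observation into a loss for training one layer at a time. Our main theorem states that the resulting student competes with every function of bounded \emph{tree norm}, at a cost polynomial in that norm. The tree norm of a deep network grows only as the square root of its size. Hence deep polynomial networks are learnable with an absolute exponent, under no condition on the weights except an upper bound on their spectral norms. To our knowledge, this is the first guarantee of this kind for worst-case wide and deep networks from independent examples.

\section{Setup}

\subsection{Notation}

We write $A^\dag$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$, $\|\cdot\|_\nuc$ for the operator and nuclear norms. For a probability measure $\nu$, let $\langle F,G\rangle_\nu=\EE_\nu[F\overline G]$, with norm $\|\cdot\|_\nu$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

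Let $\gamma$ be the standard complex Gaussian on $\CC^d$, and let $\F$ be the Fock space of entire functions in $L^2(\gamma)$. Put $e_j(z)=z^{\otimes j}/\sqrt{j!}$. Then $\EE_\gamma[e_je_l^\dag]$ vanishes for $j\ne l$, and for $j=l$ it is the projection onto symmetric tensors. Each $F\in\F$ thus has an expansion with symmetric coefficients,
\begin{equation}\label{eq:fock}
F=\sum_{j\ge0}T_j^\dag e_j,\qquad T_j=\EE_\gamma[\overline F e_j],\qquad \|F\|_\gamma^2=\sum_j\|T_j\|^2 .
\end{equation}
Any tensor $S$, symmetric or not, satisfies $\|S^\dag e_j\|_\gamma\le\|S\|$. We write $F_{\le D}$ and $F_{>D}$ for the two parts of the expansion, and $T_{j,t}$ for $T_j$ flattened to a $d^t\times d^{j-t}$ matrix. Polynomials on $\CC^d$ are holomorphic unless stated otherwise.

\subsection{Regression Setting and Teacher Function}

We observe independent samples $(z,y)$ with $z\sim\nu$ and $y=F(z)+\xi$. Only one property of $\nu$ is used.

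\begin{definition}
A law $\nu$ on $\CC^d$ is \emph{$K$-nice} if $\|P\|_\nu\le\|P\|_\gamma$ for every polynomial $P$, with equality when $\deg P\le K$.
\end{definition}

The Gaussian is $K$-nice for every $K$. The second example is the setting of~\cite{zb}, and restates the moment identity of Diaconis and Shahshahani~\cite{ds}.

\begin{proposition}\label{prop:nice}
Let $x_1,\dots,x_N$ be the eigenvalues of a Haar unitary matrix, and let $p_k(x)=k^{-1/2}\sum_nx_n^k$. The law of $p(x)=(p_1(x),\dots,p_d(x))$ is $(N/d)$-nice.
\end{proposition}

The teacher needs only a growth bound.

\begin{assumption}\label{ass:teacher}
For some $B>0$ and $\rho\in(0,1)$, the teacher is entire and $\sum_j\rho^{-2j}\|T_j\|^2\le B^2$. The noise is independent of $z$, with $\EE\xi=0$ and $\|\xi\|_4\le B$.
\end{assumption}

Our main examples are the following networks.

\begin{definition}\label{def:net}
A \emph{polynomial network} of depth $L$, size $m$ and gain $\lambda\ge1$ is a function $F(z)=u_L\in\CC$ given by
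\[
u_0=z,\qquad u_\ell=A_\ell u_{\ell-1}+A_\ell'(u_{\ell-1}\otimes u_{\ell-1}),\qquad \|A_\ell\|_\op+\|A_\ell'\|_\op\le\lambda,
\]
where the dimensions of $u_0,\dots,u_L$ sum to at most $m$.
\end{definition}

Familiar architectures fit this definition with a gain that does not depend on their width.
\begin{itemize}
\item The entrywise product $u\otimes v\mapsto u\odot v$ has operator norm one. By Horner's rule, we obtain layers $u\mapsto\sigma(Wu)$ with $\sigma$ a fixed polynomial, $\sigma(0)=0$ and $\|W\|_\op=O(1)$, and their residual and gated versions.
\item Applying a layer to each of $N$ tokens does not increase its gain, and the pooling $N^{-1/2}\sum_n$ has norm one. This gives DeepSets~\cite{zaheer} on sets of vectors, with deep encoders and decoders.
\item For $X\in\CC^{N\times q}$, the linear attention layer $X\mapsto X+XWX^{\mathsf T}XW'/\sqrt{Nq}$ takes two steps. The first appends $X^{\mathsf T}X/\sqrt N$, and its quadratic part has norm one. The quadratic part of the second has norm at most $\|W\|_\op\|W'\|_\op$.
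\end{itemize}
The weights may have full rank, so these teachers need not depend on a low-dimensional projection of the input.

\subsection{Student Function}

A \emph{tree} is either a leaf $\bullet$ or an ordered pair $\tau=(\tau',\tau'')$ of trees. Let $|\tau|$ be its number of leaves, and $\T_D$ the set of trees with $|\tau|\le D$. Counting by Catalan numbers gives $|\T_D|\le4^D$.

A \emph{module} has one layer $h_\tau$ for each $\tau\in\T_D$:
\begin{equation}\label{eq:student}
h_\tau=U_\tau^\dag\phi_\tau,\qquad \phi_\bullet(z)=z,\qquad \phi_{\tau}=\binom{|\tau|}{|\tau'|}^{-1/2}h_{\tau'}\otimes h_{\tau''}\quad\text{for }\tau=(\tau',\tau'').
\end{equation}
The trainable matrix $U_\tau$ has $k$ orthonormal columns. If $\phi_\tau$ has at most $k$ coordinates, we set $U_\tau=I$ instead. The student $\hat F$ is an affine function of the units of several modules. When $z=p(x)$, each $h_\bullet$ is a sum over the elements $x_n$, so $\hat F$ is a DeepSets network with a trained encoder.

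\subsection{Two-View Identity}

The integrated form of~\eqref{eq:pointwise} uses two oppositely perturbed copies of the input. No labels are needed at the perturbed points.

\begin{proposition}\label{prop:identity}
Let $F$ be a polynomial of degree at most $K$, let $1\le t\le K$, and let $\nu$ be $2K$-nice. For independent $z\sim\nu$ and $g\sim\gamma$,
\[
\EE\big[|F(z)|^2\,e_t(z+g)\,e_t(z-g)^\dag\big]=M_t(F):=\sum_{j\ge t}\binom jt T_{j,t}T_{j,t}^\dag .
\]
\end{proposition}

All terms on the right are positive semidefinite, so no part of $F$ can hide another. The identity is a form of the classical passage from antinormally to normally ordered moments in quantum optics~\cite{cahill}, where $M_t$ is a reduced density matrix.

\subsection{Tree Norm}

Identify the $j$ slots of a tensor $S\in(\CC^d)^{\otimes j}$ with the leaves of a tree $\tau$ with $|\tau|=j$. For a node $v$ of $\tau$, including the leaves and the root, let $S_{(v)}$ be the flattening whose rows are indexed by the slots below $v$. Put $\|S\|_\tau=\max_v\|S_{(v)}\|_\nuc$.

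\begin{definition}
The \emph{tree norm} of $G\in\F$ is
\[
\|G\|_\T=\inf\Big\{|G(0)|+\sum_\tau\|S_\tau\|_\tau\ :\ G=G(0)+\sum_\tau S_\tau^\dag e_{|\tau|}\Big\},
\]
where the sums run over all trees.
\end{definition}

Since $\|S\|\le\|S\|_\tau$, we have $\|G\|_\gamma\le\|G\|_\T$. It is essential that $S_\tau$ need not be symmetric. The tensors obtained by expanding a deep network have flattenings of low rank, and symmetrization generally destroys this property.

\subsection{Choosing a Learnable Loss}

Correlations with the label give little signal. Suppose $F$ vanishes to order $s$ at the origin and $O$ is a Haar unitary matrix. For any fixed $q\in L^2(\gamma)$, Schur orthogonality gives
\[
\EE_O|\langle F\circ O,q\rangle_\gamma|^2\le\binom{d+s-1}{s}^{-1}\|F\|_\gamma^2\|q\|_\gamma^2 .
\]
For a network of $L$ purely quadratic layers, the information exponent is $s=2^L$.

We instead ask each layer to agree on two views of the input, weighted by the current error. Given residuals $r_i=y_i-\hat F(z_i)$, clipped weights $\omega_i=\min(|r_i|^2,\Theta)$ and independent $g_i\sim\gamma$, let
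\begin{equation}\label{eq:loss}
\mathcal L_\tau(U)=-\frac1n\sum_{i=1}^n\omega_i\,\re\big\langle U^\dag\phi_\tau(z_i+g_i),\,U^\dag\phi_\tau(z_i-g_i)\big\rangle .
\end{equation}

\section{Related Work}

\subsection{Single Index and Shallow Learning}

Transforming the label can beat the information exponent for targets with few relevant directions~\cite{chenmeka,damian}. Andoni, Panigrahy, Valiant and Zhang used complex inputs to analyze gradient descent~\cite{apvz1}, and squared labels to learn polynomials that are sparse in a known basis~\cite{apvz2}.

For wide two-layer networks, Diakonikolas and Kane~\cite{dk}, building on Li and Liu~\cite{liliu}, compress moment tensors one order at a time. They require positive output weights. Recent work reaches polynomial time for positive ReLU networks~\cite{ddwz,zheng} and for few negative weights~\cite{fewneg}. With arbitrary signs, the real problem is subject to correlational query and cryptographic lower bounds~\cite{goel,lzz}. In our setting the positivity comes from~\eqref{eq:pointwise}, and holds for every teacher.

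\subsection{Deep Networks}

Livni, Shalev-Shwartz and Shamir~\cite{livni} train shallow polynomial networks greedily. The closest result for deep ones is by Allen-Zhu and Li~\cite{allenzhu}, who learn quadratic-activation teachers of slowly growing depth by SGD. Their weights are well conditioned, and each layer contributes much more to the output than the next. Our teachers may have no low-degree part at all. On the other hand, their inputs are real and their layers are trained jointly.

Chen, Klivans and Meka~\cite{ckm} handle worst-case ReLU networks in time exponential in the size. Other results assume a hierarchy of labels~\cite{daniely}, or use queries to reconstruct non-degenerate circuits~\cite{garg} and input-convex polynomial networks~\cite{tang}.

\subsection{Tensor Networks}

Nested projections along a tree are the basis of the hierarchical singular value decomposition~\cite{grasedyck}, and such tensor formats were linked to deep networks in~\cite{cohen}. Finding the projections from reduced density matrices is the idea of matrix product state tomography~\cite{cramer} and its agnostic versions~\cite{bakshi,cotler}, which use copies of a quantum state. Appendix~\ref{app:module} adapts the telescoping argument of these works. Our outer loop is a form of gradient boosting~\cite{friedman}; see~\cite{qboost} for boosting of quantum state learners.

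Our contribution is to show that holomorphic regression gives access to these matrices from ordinary labeled samples, and that boosting overcomes the symmetrization that conceals the layers of a deep teacher.

\section{Provably Efficient Learning with Gradient Descent}

\subsection{Defining the Dynamics}

Divide the labels by $B$, and undo this scaling at the end. Start from $\hat F=0$ and repeat the following round $J$ times, with a tolerance $\eta$ and $\kappa=4^D+10$.
\begin{enumerate}
\item Train a new module, visiting the trees of $\T_D$ in order of size. For each $\tau$, draw a fresh batch of $n$ samples, initialize $U_\tau$ by orthonormalizing a complex Gaussian matrix, and iterate
\begin{equation}\label{eq:gd}
U\leftarrow\orth\Big(U-\frac1{4\eta}\nabla\mathcal L_\tau(U)\Big).
\end{equation}
Here $\orth$ is Gram--Schmidt and $\nabla=\nabla_{\re U}+i\nabla_{\operatorname{Im}U}$.
\item Form the feature vector $\psi=(\hat F,1,(h_\tau)_{\tau\in\T_D})$. On another fresh batch, take one gradient step for the square loss on a linear readout of $\psi$:
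\begin{equation}\label{eq:readout}
\hat c=\frac1n\sum_{i=1}^n\overline{r_i}\,\psi(z_i),\qquad \hat F\leftarrow\hat F+\kappa^{-1}\hat c^\dag\psi .
\end{equation}
\end{enumerate}

The loss~\eqref{eq:loss} equals $-\tr(U^\dag\hat\Sigma U)$ for a Hermitian matrix $\hat\Sigma$. Thus~\eqref{eq:gd} is subspace iteration, which needs no spectral gap to capture the large eigenvalues.

\begin{lemma}\label{lem:dynamics}
Let $\Sigma\succeq0$ have size $q>k$, with $\tr\Sigma\le k\eta$ and $\|\hat\Sigma-\Sigma\|_\op\le\eta$. After $O(\log(q/\delta))$ steps of~\eqref{eq:gd}, with probability at least $1-\delta$,
\[
\|(I-UU^\dag)\Sigma(I-UU^\dag)\|_\op\le5\eta .
\]
\end{lemma}

\subsection{Provable Learning}

Time is counted in exact arithmetic operations and Gaussian draws, given the features $z$.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there is a constant $C$ with the following property. Suppose Assumption~\ref{ass:teacher} holds, $0<\epsilon\le B/2$, and $\nu$ is $C\log(B/\epsilon)$-nice. With hyperparameters depending only on $d,B,\epsilon,\rho$, training uses at most
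\[
d\,(B/\epsilon)^C\ \text{ samples}\qquad\text{and}\qquad d^2\log(2d)\,(B/\epsilon)^C\ \text{ time},
\]
and with probability at least $0.99$ it returns $\hat F$ such that
\[
\|F-\hat F\|_\nu\le\inf_{\|G\|_\T\le B}\|F-G\|_\nu+\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Proposition~\ref{prop:identity} and Lemma~\ref{lem:dynamics} show that each layer discards only directions in which the flattenings of the residual have small operator norm. By duality with the nuclear norm, a module then correlates with the residual whenever some function of small tree norm does. One module need not represent the teacher. However, the next residual is again holomorphic, and the argument requires no rank condition on it, so it can be repeated.

\subsection{Guarantees for Networks}

It remains to bound the tree norm of the teachers of interest.

\begin{lemma}\label{lem:network}
If a polynomial network $F$ has depth $L$, size $m$, gain $\lambda$ and degree at most $\Delta$, then $\|F\|_\T\le\sqrt{m\,\Delta!}\;\lambda^{L\Delta}$.
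\end{lemma}

One may always take $\Delta=2^L$. The size enters only through $\sqrt m$, at every depth.

\begin{corollary}[Deep networks]\label{cor:deep}
There is an absolute constant $C$ such that the following holds. Let $F$ be as in Lemma~\ref{lem:network} with $\Delta\ge1$, let the noise be independent and centered with $\|\xi\|_4\le1$, and let $\epsilon\le1/2$. Put
\[
n_*=(2\lambda^L\Delta)^{C\Delta}\,(m/\epsilon)^C .
\]
If $\nu$ is $(\log n_*)$-nice, then with probability at least $0.99$ training achieves $\|F-\hat F\|_\nu\le\epsilon$ within $n_*$ samples and time. This covers Gaussian inputs, and power sum inputs with $N\ge d\log n_*$.
\end{corollary}
\begin{proof}
Take $\rho=1/2$ and $B=\sqrt m\,(2\lambda^L\Delta)^\Delta$. By Lemma~\ref{lem:network}, $B\ge2^\Delta\|F\|_\T\ge2^\Delta\|F\|_\gamma$, so Assumption~\ref{ass:teacher} holds. Apply Theorem~\ref{thm:main} with $G=F$, and use $d\le m$.
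\end{proof}

The learner needs only upper bounds on $m,L,\lambda,\Delta$, and is not told the architecture. For bounded gain, the total cost stays polynomial in $m/\epsilon$ as long as $L2^L=O(\log m)$.

For shallow teachers, the links need not be polynomials and the width does not enter.

\begin{corollary}[Wide DeepSets and two-layer networks]\label{cor:wide}
Fix $\rho_0\in(0,1)$. Let
\[
F(z)=\sum_ia_if_i(w_i^\dag z),\qquad f_i(u)=\sum_j\frac{\alpha_{ij}}{\sqrt{j!}}u^j,
\]
with any number of neurons and unknown links, where $\sum_i|a_i|\le B_0$, $\|w_i\|\le1$ and $|\alpha_{ij}|\le\rho_0^j$. Let the noise be independent and centered with $\|\xi\|_4\le B_0$. Then the sample and time bounds of Theorem~\ref{thm:main}, under its conditions on $\epsilon$ and $\nu$, suffice for $\|F-\hat F\|_\nu\le\epsilon$, with $B=B_0/(1-\rho_0)$ and $\rho=\sqrt{\rho_0}$.
\end{corollary}
\begin{proof}
Every flattening of $w_i^{\otimes j}$ has rank at most one, so $\|F\|_\T\le B_0\sum_j\rho_0^j=B$. Also $\|T_j\|\le B_0\rho_0^j$, which gives Assumption~\ref{ass:teacher}.
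\end{proof}

With $z=p(x)$ and one neuron, this is the form of the teacher in~\cite{zb}. The corollary allows arbitrarily many neurons supported on up to $N/(C\log(B/\epsilon))$ power sums. The number of samples is linear in $d$ whatever the information exponent.

\subsection{Lower Bounds}

The doubly exponential dependence on depth and the geometric decay of the links are both necessary, even with unlimited computation.

\begin{proposition}\label{prop:samples}
Let $d=1$, $\nu=\gamma$, $\xi\sim\gamma$, $j\ge1$ and $0<a\le1$. Suppose an algorithm attains error less than $a/2$ with probability $0.99$ for both of the teachers $0$ and $az^j/\sqrt{j!}$. Then it uses $\Omega(2^{j/2}j^{-1/4})$ samples.
\end{proposition}

For $j=2^L$, both teachers are networks of depth $L$ and gain one. So the prefactor in Corollary~\ref{cor:deep} must be at least $2^{\Omega(2^L)}$. Next, suppose the links with $|\alpha_j|\le\beta_j\le1$ can be learned from $\mathrm{poly}(1/\epsilon)$ samples. Taking $a=\beta_j$ and $\epsilon=a/3$ shows that $\beta_j$ decays geometrically. Hence, for two-layer classes defined by such an envelope, polynomial sample complexity and polynomial time are equivalent.

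The complex structure is also needed. A statistical query of tolerance $\zeta$ returns $\EE\varphi(x,y)$ to within $\zeta$, for a chosen function $|\varphi|\le1$.

\begin{proposition}\label{prop:real}
For every $a\ge1$ there is a real polynomial $f$ with $f(0)=0$ such that the following holds for large $d$. Let $x\sim\mathcal N(0,I_d)$ and $y=d^{-1}f(\langle w,x\rangle)+\xi$, with $\xi\sim\mathcal N(0,1)$ and $w$ an unknown unit vector. No algorithm making $d^a$ statistical queries of tolerance $d^{-a}$ attains $L^2$ error $d^{-2}$ with probability $1/2$ for every $w$.
\end{proposition}

These teachers are real polynomial networks of constant depth and gain. So over the reals, no statistical query algorithm has a depth-independent exponent. The proof is a variant of known moment-matching constructions~\cite{damian}.

\section{Discussion}

\subsection{Extensions}

Theorem~\ref{thm:main} refers to no architecture, so any further bound on the tree norm yields a learning guarantee. Likewise, it applies to any nice input law. Identity~\eqref{eq:pointwise} holds pointwise, which suggests that smooth non-Gaussian densities with a known score could also be treated. We have not proved this.

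\subsection{Limitations}

The exponent $C$ is large, and the student is much bigger than the teacher. We control prediction error and do not recover weights, which need not be identifiable in this generality. Training is layerwise and uses the loss~\eqref{eq:loss}, so the result does not describe end-to-end descent on the square loss. The teacher must be holomorphic, even in the oracle inequality. Finally, Corollary~\ref{cor:deep} is restricted to polynomial layers, and excludes softmax attention and normalization.

\section{Conclusion}

The complex analytic setting of symmetric single index learning supports a worst-case theory for deep networks. The modulus of the residual provides a training signal for every layer, including layers whose outputs are uncorrelated with the label. As a result, depth affects the constant in the cost of learning but not the exponent. It remains open which additional assumptions give a comparable guarantee for real networks.

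\appendix

\section{Proof of Proposition~\ref{prop:nice}}

In the ring of symmetric functions, the Hall inner product makes the Schur functions $s_\mu$ orthonormal. It also gives $\langle p^\alpha,p^\beta\rangle=\delta_{\alpha\beta}\prod_k\alpha_k!$ for monomials in the normalized power sums~\cite[Chapter I.4]{macdonald}. These are the inner products of the monomials $z^\alpha$ under $\gamma$. So if $P(p_1,\dots,p_d)=\sum_\mu c_\mu s_\mu$, then $\|P\|_\gamma^2=\sum_\mu|c_\mu|^2$.

In $N$ variables, $s_\mu$ vanishes if $\mu$ has more than $N$ parts. The remaining $s_\mu$ are distinct irreducible characters of $U(N)$, and hence are orthonormal. Thus $\EE|P(p(x))|^2$ is the same sum restricted to partitions with at most $N$ parts. If $\deg P\le N/d$, every $\mu$ that occurs has weight at most $N$, and no term is lost. \qed

\section{Proof of Proposition~\ref{prop:identity}}

The integrand has degree at most $2K$ in each of $z$ and $\bar z$. By Lemma~\ref{lem:moments}(i), we may assume $\nu=\gamma$. For $a,b\in\CC^d$,
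\[
\EE\big[|F(z)|^2e^{a^\dag(z+g)+(z-g)^\dag b}\big]
=\EE\big[|F(z)|^2e^{a^\dag z+z^\dag b-a^\dag b}\big]
=\EE\big[F(z+b)\overline{F(z+a)}\big].
\]
The first equality integrates out $g$. For $a=b$, the second is a translation of the Gaussian density. Both of its sides are entire in $(\bar a,b)$, so it holds for all $a,b$.

Compare the terms of degree $t$ in each of $\bar a$ and $b$. If $M$ is the expectation in the statement, the left side gives $(a^{\otimes t})^\dag Mb^{\otimes t}/t!$. By symmetry of $T_j$, the part of $F(z+b)$ of degree $t$ in $b$ is
\[
\sum_{j\ge t}\binom jt\sqrt{\frac{(j-t)!}{j!}}\;T_j^\dag\big(b^{\otimes t}\otimes e_{j-t}(z)\big).
\]
By~\eqref{eq:fock} and $\binom jt^2(j-t)!/j!=\binom jt/t!$, the right side gives $(a^{\otimes t})^\dag M_t(F)b^{\otimes t}/t!$. Both matrices are supported on the symmetric tensors, which are spanned by tensor powers. Hence $M=M_t(F)$. \qed

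\section{Proof of Lemma~\ref{lem:dynamics}}

We follow the usual analysis of randomized subspace iteration~\cite{hmt}. Let $\Omega$ be the initial $q\times k$ Gaussian matrix, and put $Z=I+\hat\Sigma/(2\eta)\succeq I/2$. Since $\nabla\mathcal L_\tau=-2\hat\Sigma U$, after $s$ steps $U$ has the same range as $Z^s\Omega$. Write $P^\perp=I-UU^\dag$.

Let the $r$ columns of $E$ be orthonormal eigenvectors of $\hat\Sigma$ for its eigenvalues above $2\eta$. If $r=0$, then $\|\Sigma\|_\op\le3\eta$ and we are done. Otherwise $\Sigma$ has at least $r$ eigenvalues above $\eta$ by Weyl's inequality, so $r<k$. The matrix $E^\dag\Omega$ is an $r\times k$ complex Gaussian. The mean of the inverse complex Wishart distribution gives $\EE\|(E^\dag\Omega)^+\|^2=r/(k-r)\le k$. Also $\EE\|\Omega\|^2=qk$. By Cauchy--Schwarz and Markov, with probability at least $1-\delta$,
\[
Y:=\|\Omega\|\,\|(E^\dag\Omega)^+\|\le k\sqrt q/\delta .
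\]

Let $v$ be a column of $E$ with eigenvalue at least $3\eta$. The vector $\Omega(E^\dag\Omega)^+E^\dag v$ lies in the range of $\Omega$, and equals $v+v'$ with $E^\dag v'=0$ and $\|v'\|\le Y$. The eigenvalue of $Z$ at $v$ is at least $5/2$, while $Z$ has norm at most $2$ on $\ker E^\dag$. Applying $Z^s$ gives $\|P^\perp v\|\le Y(4/5)^s$.

Finally $\|\hat\Sigma\|_\op\le2k\eta$, so $\Sigma\preceq4\eta I+2k\eta\sum_vvv^\dag$, where the sum runs over these columns. Therefore
\[
\|P^\perp\Sigma P^\perp\|_\op\le4\eta+2k^2\eta Y^2(4/5)^{2s},
\]
which is at most $5\eta$ once $s$ exceeds a constant multiple of $\log(q/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Parameters}

After scaling, $B=1$ and $\epsilon\le1/2$. Call a quantity \emph{moderate} if it is at most $\epsilon^{-C}$ for some $C$ depending only on $\rho$. Let $D$ be the least integer with $\rho^D\le\epsilon^2/8$, and set
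\[
\eta^{-1}=\lceil(64D/\epsilon^2)^2\rceil,\quad H=2\rho^{-D},\quad k=\lceil H^2(1-\rho^2)^{-D-1}/\eta\rceil,\quad J=\kappa/\eta,\quad \delta^{-1}=200J\kappa .
\]
Since $D=O(\log(1/\epsilon))$, all of these are moderate. Below we choose a degree $K\ge D$ with $K=O(\log(1/\epsilon))$, a moderate $\Theta$, and a batch size $n$ with $n/d$ moderate. We require $\nu$ to be $2K$-nice.

The student always has degree at most $D$. We analyze a round that starts with a residual $R=F-\hat F$ satisfying
\begin{equation}\label{eq:invariant}
\|R\|_\nu\le2,
\end{equation}
and verify this condition in Appendix~\ref{app:sum}. From now on, $T_j$ denotes the coefficients of $R$. By Lemma~\ref{lem:moments}(i), $R_{\le D}$ and $R_{>D}$ are orthogonal under $\nu$, so $\|R_{\le D}\|_\gamma=\|R_{\le D}\|_\nu\le2$. Moreover $R_{>D}=F_{>D}$. Hence
\begin{equation}\label{eq:decay}
\|T_j\|\le H\rho^j\quad\text{for all }j,\qquad \|\hat F\|_\gamma=\|\hat F\|_\nu\le3 .
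\end{equation}
Write $M_t=M_t(R_{\le K})$. For $1\le t\le j\le D$,
\begin{equation}\label{eq:M}
M_t\succeq T_{j,t}T_{j,t}^\dag,\qquad \tr M_t\le H^2\sum_{l\ge t}\binom lt\rho^{2l}=\frac{H^2\rho^{2t}}{(1-\rho^2)^{t+1}}\le k\eta .
\end{equation}

Define isometries into $(\CC^d)^{\otimes|\tau|}$ by
\[
W_\bullet=I,\qquad W_{(\tau',\tau'')}=V_{\tau'}\otimes V_{\tau''},\qquad V_\tau=W_\tau U_\tau .
\]
They are used only in the analysis. Induction on~\eqref{eq:student} gives $\phi_\tau=W_\tau^\dag e_{|\tau|}$ and $h_\tau=V_\tau^\dag e_{|\tau|}$.

\subsection{Estimation}

All expectations in this subsection are conditional on everything that precedes the current batch.

\paragraph{Moments of the residual.}
Fix an integer $b\ge1$ with $\rho_1:=2^{1/(2b)}\rho<1$, and define $q\in(2,4]$ by $1/q=1/2-1/(4b)$. Interpolating between the $L^2$ and $L^4$ bounds of Lemma~\ref{lem:moments}(ii) gives
\[
\|T_j^\dag e_j(z)\|_q\le2^{j/(2b)}\|T_j\|\le H\rho_1^j .
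\]
Put $H_1=1+H/(1-\rho_1)$, $r=R(z)+\xi$ and $r_K=R_{\le K}(z)+\xi$. Summing over $j$,
\[
\|r\|_q\le H_1,\qquad\|r_K\|_q\le H_1,\qquad\|r-r_K\|_q\le H_1\rho_1^K .
\]

\paragraph{Bias.}
Let $1\le t\le D$. For unit tensors $u,v$, set $X=u^\dag e_t(z+g)\,e_t(z-g)^\dag v$. By Lemma~\ref{lem:moments}(ii) and Cauchy--Schwarz,
\begin{equation}\label{eq:X}
\|X\|_p\le(2p)^t\qquad\text{for all integers }p\ge1 .
\end{equation}
Proposition~\ref{prop:identity} applied to the constant function gives $\EE X=0$. Since the noise is independent and centered, applying it to $R_{\le K}$ gives $\EE[|r_K|^2X]=u^\dag M_tv$.

For $\omega=\min(|r|^2,\Theta)$ we have
\[
\big|\omega-|r_K|^2\big|\le|r|^2\mathbf 1\{|r|^2>\Theta\}+|r-r_K|\,(|r|+|r_K|).
\]
Use H\"older's inequality with $2/q+1/(4b)+1/(4b)=1$, together with $\Pr(|r|^2>\Theta)\le H_1^2/\Theta$. This yields
\[
\big|\EE[\omega X]-u^\dag M_tv\big|\le H_1^2(8b)^D\Big[(H_1^2/\Theta)^{1/(4b)}+2\rho_1^K\Big].
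\]
The prefactor is moderate. So we can choose a moderate $\Theta\ge1$ and $K=O(\log(1/\epsilon))$, $K\ge D$, for which the right side is at most $\eta/2$.

\paragraph{Sampling error in a layer.}
The matrix $\hat\Sigma_\tau$ of the loss~\eqref{eq:loss} is the Hermitian part of $\frac1n\sum_i\omega_i\phi_\tau(z_i+g_i)\phi_\tau(z_i-g_i)^\dag$. Let $\Sigma_\tau=W_\tau^\dag M_{|\tau|}W_\tau$. The bias bound gives $\|\EE\hat\Sigma_\tau-\Sigma_\tau\|_\op\le\eta/2$.

If $\tau$ is not a leaf, $\hat\Sigma_\tau$ has at most $k^4$ entries. By~\eqref{eq:X} with $p=2$,
\[
\EE\|\hat\Sigma_\tau-\EE\hat\Sigma_\tau\|^2\le k^4\Theta^216^D/n,
\]
and we apply Markov's inequality. For the leaf, \eqref{eq:X} shows that $u^\dag\hat\Sigma_\bullet u$ is an average of independent variables with subexponential norm $O(\Theta)$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^{2d}$~\cite[Sections 2.8 and 4.4]{vershynin}. The deviation in operator norm is then at most $\eta/2$ with probability $1-\delta$, once $n$ exceeds a constant multiple of $(\Theta/\eta)^2(d+\log(1/\delta))$.

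In both cases a moderate $n/d$ ensures, with probability at least $1-\delta$,
\begin{equation}\label{eq:sigma}
\|\hat\Sigma_\tau-\Sigma_\tau\|_\op\le\eta .
\end{equation}

\paragraph{Sampling error in the readout.}
Let $c=\EE\hat c=\EE_\nu[\overline R\psi]$. By Lemma~\ref{lem:moments}(i) and~\eqref{eq:fock},
\begin{equation}\label{eq:c}
c=\big(\langle\hat F,R\rangle_\nu,\ \langle1,R\rangle_\nu,\ (V_\tau^\dag T_{|\tau|})_{\tau\in\T_D}\big).
\end{equation}
There are at most $k\kappa$ coordinates of $\psi$. Each is a polynomial $P$ of degree at most $D$ with $\|P\|_\gamma\le3$. By H\"older's inequality and Lemma~\ref{lem:moments}(ii),
\[
\|rP\|_2\le\|r\|_q\|P\|_{4b}\le3H_1(D+1)(2b)^{D/2},
\]
which is moderate. By Chebyshev's inequality, once $n$ exceeds a moderate quantity, with probability at least $1-\delta$,
\begin{equation}\label{eq:chat}
\|\hat c-c\|\le\eta .
\end{equation}

\subsection{What One Module Captures}\label{app:module}

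Let $\Pi_\tau=V_\tau V_\tau^\dag$ and $Q_\tau=W_\tau(I-U_\tau U_\tau^\dag)W_\tau^\dag$. These are orthogonal projections. By~\eqref{eq:M} and~\eqref{eq:sigma}, Lemma~\ref{lem:dynamics} applies to $\Sigma_\tau$, and with probability at least $1-\delta$ it gives $\|Q_\tau M_{|\tau|}Q_\tau\|_\op\le5\eta$. If $U_\tau=I$, this bound is trivial. Using~\eqref{eq:M} again,
\begin{equation}\label{eq:Q}
\|Q_\tau T_{j,|\tau|}\|_\op\le\sqrt{5\eta}\qquad\text{for }|\tau|\le j\le D .
\end{equation}
Suppose this holds for all $\tau\in\T_D$.

We have $I-\Pi_\bullet=Q_\bullet$, and for $\tau=(\tau',\tau'')$,
\[
I-\Pi_\tau=Q_\tau+(I-\Pi_{\tau'})\otimes I+\Pi_{\tau'}\otimes(I-\Pi_{\tau''}).
\]
Fix $\tau$ with $j\le D$ leaves. By induction, $I-\Pi_\tau$ is a sum of $2j-1$ terms, one for each node $v$. If $\sigma$ is the subtree rooted at $v$, the corresponding term acts by $Q_\sigma$ on the slots below $v$, and by some orthogonal projection $P_v$ on the other slots.

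Apply this term to $T_j$ and flatten at $v$. Since $T_j$ is symmetric, $(T_j)_{(v)}=T_{j,|\sigma|}$ wherever $v$ lies in the tree. The result is therefore $Q_\sigma T_{j,|\sigma|}P_v^{\mathsf T}$, whose operator norm is at most $\sqrt{5\eta}$ by~\eqref{eq:Q}. Its inner product with $S_{(v)}$, for any tensor $S$, is at most $\sqrt{5\eta}\,\|S_{(v)}\|_\nuc$ in absolute value. Summing over the nodes and using~\eqref{eq:c},
\[
|\langle S^\dag e_j,R\rangle_\nu|=|S^\dag T_j|\le\|S\|\,\|V_\tau^\dag T_j\|+2j\sqrt{5\eta}\,\|S\|_\tau\le\big(\|c\|+2D\sqrt{5\eta}\big)\|S\|_\tau .
\]

Now let $\|G\|_\T\le1$. Sum this bound over the trees with at most $D$ leaves in a representation of $G$, add the constant term, and take the infimum over representations. This gives $|\langle G_{\le D},R\rangle_\nu|\le\|c\|+2D\sqrt{5\eta}$. For the remaining degrees, Lemma~\ref{lem:moments}(i) gives
\[
|\langle G_{>D},R\rangle_\nu|=|\langle G_{>D},F_{>D}\rangle_\nu|\le\|G\|_\gamma\|F_{>D}\|_\gamma\le\rho^D .
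\]
Finally $R=(F-G)+G-\hat F$ and $|\langle\hat F,R\rangle_\nu|\le\|c\|$. Hence, for every such $G$,
\begin{equation}\label{eq:key}
\|R\|_\nu^2\le\|R\|_\nu\|F-G\|_\nu+2\|c\|+2D\sqrt{5\eta}+\rho^D .
\end{equation}

\subsection{Summing over Rounds}\label{app:sum}

Since $V_\tau$ is an isometry, $\|a^\dag h_\tau\|_\nu\le\|a\|$ for every vector $a$. With~\eqref{eq:decay} and Cauchy--Schwarz, this gives $\|\hat c^\dag\psi\|_\nu^2\le(9+1+4^D)\|\hat c\|^2=\kappa\|\hat c\|^2$. The residual $R'$ after the step~\eqref{eq:readout} therefore satisfies
\begin{equation}\label{eq:descent}
\|R'\|_\nu^2-\|R\|_\nu^2\le\frac{\|\hat c\|^2-2\re(\hat c^\dag c)}{\kappa}=\frac{\|\hat c-c\|^2-\|c\|^2}{\kappa}\le\frac{\eta^2-\|c\|^2}{\kappa}.
\end{equation}
Initially $\|R\|_\nu\le1$. As long as~\eqref{eq:chat} has held, the squared error has increased by at most $J\eta^2/\kappa=\eta$, so~\eqref{eq:invariant} persists. Each round involves at most $2\kappa$ events of the types~\eqref{eq:sigma}, \eqref{eq:chat} and~\eqref{eq:Q}. Each fails with conditional probability at most $\delta$, given that the earlier ones held. So all of them hold with probability at least $1-2J\kappa\delta=0.99$.

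On this event, summing~\eqref{eq:descent} shows that some round has $\|c\|^2\le\kappa/J+\eta^2\le2\eta$. In that round, the last three terms of~\eqref{eq:key} sum to at most $8D\sqrt\eta+\rho^D\le\epsilon^2/4$. Hence $\|R\|_\nu\le\|F-G\|_\nu+\epsilon/2$ for every $G$ with $\|G\|_\T\le1$. From then on the squared error increases by at most $\eta\le\epsilon^2/4$, which proves the error bound.

There are at most $J\kappa$ batches, so the number of samples is $d$ times a moderate quantity. Evaluating the student on one input costs $O(J(dk+\kappa k^3))$ operations. A step of~\eqref{eq:gd} costs $O(ndk+dk^2)$ for the leaf and $O(nk^3+k^4)$ for any other layer, and each layer takes $O(\log(dk/\delta))$ steps. This gives the time bound. \qed

\section{Proof of Lemma~\ref{lem:network}}

Define matrices $C_{\ell,\tau}$ by $C_{0,\bullet}=I$, $C_{0,\tau}=0$ for $\tau\ne\bullet$, and
\[
C_{\ell,\bullet}=A_\ell C_{\ell-1,\bullet},\qquad C_{\ell,\tau}=A_\ell C_{\ell-1,\tau}+A_\ell'(C_{\ell-1,\tau'}\otimes C_{\ell-1,\tau''})\quad\text{for }\tau=(\tau',\tau'').
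\]
By induction, $u_\ell=\sum_\tau C_{\ell,\tau}z^{\otimes|\tau|}$, a finite sum. Since $F$ has degree at most $\Delta$, the terms of $u_L$ with $|\tau|>\Delta$ sum to zero. So
\[
F=\sum_{|\tau|\le\Delta}S_\tau^\dag e_{|\tau|},\qquad S_\tau=\sqrt{|\tau|!}\;C_{L,\tau}^\dag .
\]

\paragraph{Ranks.}
Let $\mathcal S_\tau$ be the sum of the ranges of $C_{0,\tau}^\dag,\dots,C_{L,\tau}^\dag$. Its dimension is at most $m$, and it contains $S_\tau$. The recursion shows, by induction on $\ell$, that $\mathcal S_{(\tau',\tau'')}\subseteq\mathcal S_{\tau'}\otimes\mathcal S_{\tau''}$. Iterate this inclusion from the root down to a node $v$ with subtree $\sigma$. It follows that the columns of $(S_\tau)_{(v)}$ lie in $\mathcal S_\sigma$. Each such flattening has rank at most $m$, so $\|S_\tau\|_\tau\le\sqrt m\,\|S_\tau\|$.

\paragraph{Norms.}
Let $s_\ell=\sum_\tau\lambda^{-L|\tau|}\|C_{\ell,\tau}\|_\op$. Then $s_0=\lambda^{-L}$ and
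\[
s_\ell\le\|A_\ell\|_\op s_{\ell-1}+\|A_\ell'\|_\op s_{\ell-1}^2 .
\]
By induction $s_\ell\le\lambda^{\ell-L}\le1$. Since $C_{L,\tau}$ is a row vector, its operator and Euclidean norms agree. Thus $\sum_{|\tau|\le\Delta}\|S_\tau\|\le\sqrt{\Delta!}\,\lambda^{L\Delta}$, and the lemma follows. \qed

\section{Proof of Proposition~\ref{prop:samples}}

By Pinsker's inequality, shifting a standard complex Gaussian by $u$ changes its law by at most $|u|$ in total variation. The laws of one sample under the two teachers are therefore within
\[
\frac{\EE|z|^j}{\sqrt{j!}}=\frac{\Gamma(j/2+1)}{\sqrt{j!}}=O(j^{1/4}2^{-j/2})
\]
of each other, by Stirling's formula. The teachers are at distance $a$, so the algorithm distinguishes them with probability $0.99$. Total variation is subadditive over independent samples, which gives the bound. \qed

\section{Proof of Proposition~\ref{prop:real}}

In this section all $L^p$ spaces refer to the real Gaussian, and $\mathrm{He}_j$ are the Hermite polynomials. Fix an integer $s>6a$. Implied constants depend on $s$ and $f$.

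\paragraph{The link.}
Consider the continuously differentiable map $\Psi:L^{2s}\to\RR^{s\times s}$ given by $\Psi(f)=(\EE[f^l\,\mathrm{He}_j])_{1\le l,j\le s}$. By Lyapunov's convexity theorem, $\RR$ splits into sets $E_1,\dots,E_s$ of equal Gaussian measure, on each of which $\mathrm{He}_1,\dots,\mathrm{He}_s$ integrate to zero. Let $f_0=i$ on $E_i$. Then $\Psi(f_0)=0$.

The functions $f_0^{l-1}\mathrm{He}_j$ are linearly independent. Indeed, a vanishing combination with coefficients $c_{lj}$ restricts to a vanishing polynomial on each $E_i$. So $\sum_lc_{lj}i^{l-1}=0$ for all $i,j$, and $c=0$. Hence the derivative of $\Psi$ at $f_0$ is onto. Polynomials are dense in $L^{2s}$, so this derivative is invertible on some $s^2$-dimensional space of polynomials. By the implicit function theorem, every polynomial close to $f_0$ can be corrected to a zero of $\Psi$ by a small element of that space. This gives a nonconstant polynomial $f$ with $\Psi(f)=0$. Subtracting $f(0)$ preserves this property.

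\paragraph{The queries.}
Let $w,w'$ be independent and uniform on the sphere. For a query $\varphi$, the function $u\mapsto\EE_\xi\varphi(x,u+\xi)$ has $l$th derivative bounded by $\sqrt{l!}$. Let $\varphi_l(x)$ be this derivative at $u=0$. By Taylor's theorem,
\[
\EE\varphi(x,y)=\sum_{l=0}^s\frac{d^{-l}}{l!}\big(\EE\varphi_l\,\EE f^l+\langle\varphi_l,r_{l,w}\rangle\big)+O(d^{-s-1}),\qquad r_{l,w}(x)=f(\langle w,x\rangle)^l-\EE f^l .
\]
The function $r_{l,w}$ has no Hermite components of degree at most $s$, so $\EE\langle r_{l,w},r_{l,w'}\rangle^2=O(\EE\langle w,w'\rangle^{2s})=O(d^{-s})$. Put $\beta(w)=\langle\varphi_l,r_{l,w}\rangle$. Two applications of Cauchy--Schwarz give
\[
(\EE\beta^2)^2\le\|\varphi_l\|_2^2\,\big\|\EE_w[\beta(w)r_{l,w}]\big\|_2^2\le\|\varphi_l\|_2^2\,\EE\beta^2\,\big(\EE\langle r_{l,w},r_{l,w'}\rangle^2\big)^{1/2},
\]
and thus $\EE\beta^2=O(d^{-s/2})$.

Fix the randomness of the algorithm, and answer each query by $\sum_{l\le s}d^{-l}\,\EE\varphi_l\,\EE f^l/l!$, which does not depend on $w$. By Chebyshev's inequality and a union bound, all answers are valid outside a set of $w$ of measure $O(d^{3a-s/2})=o(1)$. The output is then one fixed function. The teachers for $w$ and $w'$ are at squared distance at least $2d^{-2}\operatorname{Var}(f)(1-|\langle w,w'\rangle|)$. So a fixed function is within $d^{-2}$ of the teacher for only an $o(1)$ fraction of $w$. \qed

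\section{Auxiliary Lemma}

\begin{lemma}\label{lem:moments}
Let $\nu$ be $K$-nice, and let $z\sim\nu$ and $g\sim\gamma$ be independent.
\begin{enumerate}
\item[(i)] Every $G\in\F$ satisfies $\|G\|_\nu\le\|G\|_\gamma$. Moreover $\langle P,G\rangle_\nu=\langle P,G\rangle_\gamma$ for every polynomial $P$ of degree at most $K$.
\item[(ii)] For $P=S^\dag e_j$ of any degree $j$, and any integer $p\ge1$,
\[
\|P(z)\|_{2p}\le p^{j/2}\|S\|,\qquad\|P(z\pm g)\|_{2p}\le(2p)^{j/2}\|S\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The Taylor polynomials of $G$ converge pointwise, so Fatou's lemma gives the inequality in (i). The form $\langle\cdot,\cdot\rangle_\gamma-\langle\cdot,\cdot\rangle_\nu$ is therefore positive semidefinite on $\F$. It vanishes at $(P,P)$, and hence at $(P,G)$ by Cauchy--Schwarz. This is the one-sided orthogonality used in~\cite{zb}.

For (ii), note that $P^p=\sqrt{(pj)!/(j!)^p}\,(S^{\otimes p})^\dag e_{pj}$ and $(pj)!/(j!)^p\le p^{pj}$. So
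\[
\EE|P(z)|^{2p}\le\|P^p\|_\gamma^2\le p^{pj}\|S\|^{2p}.
\]
For fixed $g$, the function $P(\cdot\pm g)^p$ is a polynomial, so $\EE|P(z\pm g)|^{2p}$ can only increase when $\nu$ is replaced by $\gamma$. After this replacement $z\pm g$ has the law of $\sqrt2\,g$, and homogeneity gives the second bound.
\end{proof}

\end{document}
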